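# Hermite Truncation Is a Norm Constraint: Limit Dynamics, Exact Walls, and a Consistent Filter for Gaussian Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian multi-index model; Hermite truncation; population gradient flow; projected gradient flow; Mittag-Leffler summation.

**2020 Mathematics Subject Classification:** 42C10, 34A60, 68T07.

## Abstract

A Gaussian multi-index model becomes a polynomial dynamical system when its links are replaced by their Hermite projections of degree $L$. We determine what these systems converge to as $L\to\infty$ when the weights are not normalized. In general the limit is not the population gradient flow. Along subsequences, and for every link of polynomial growth, it is the gradient flow projected onto a constraint on $Q=W^\top W$ that depends only on the student link and the subsequence.

For standard two-layer networks the whole sequence converges and the constraint is explicit: $\|w_j\|^2\le1$ for ReLU, tanh, sigmoid, softplus and SiLU, $\|w_j\|^2\le 5/4$ for erf, and $\|w_j\|^2\le 3/2$ for GELU. Product links give an operator-norm ball. For tanh networks the truncated trajectories overshoot the constraint by $(\pi/2+o(1))L^{-1/2}$, and $L^{-1/2}$ is the exact order of convergence. We also characterize the links for which truncation is always consistent, and give one link-independent reweighting of the same Hermite coefficients that restores the true flow.

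## 1 Introduction

Hermite polynomials are orthogonal for one covariance, while training changes the covariance of the preactivations. A truncated link is therefore evaluated under a measure for which it was not designed. We ask what the truncated dynamics converge to when this happens. The answer is that the truncation error does not vanish: it turns into a hard constraint on the weights.

We use the setting of Aiad [1]. Let $x\sim N(0,I_d)$, let $\Theta\in\mathbb R^{d\times k}$ have orthonormal columns, and let $W=[w_1,\dots,w_p]\in\mathbb R^{d\times p}$, with $d\ge p+k$. Put

$$h=W^\top x,\qquad y=\Theta^\top x,\qquad R(W)=\tfrac12\mathbb E(\sigma(h)-g(y))^2 .$$

The covariance $G$ of $(h,y)$ has blocks $Q=W^\top W$, $M=W^\top\Theta$ and $I_k$. Let $P_L$ be the projection onto polynomials of degree at most $L$ in standard Gaussian $L^2$. Replacing $\sigma,g$ by $\sigma_L=P_L\sigma$ and $g_L=P_Lg$ gives a polynomial risk $R_L$ and the truncated flow

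$$\dot W_L=-\nabla R_L(W_L),\qquad W_L(0)=W_0 .$$

Proposition 3.2 of [1] shows that the truncated Gram trajectories converge to the true ones, under the hypothesis that $\sigma_L\to\sigma$ in Gaussian Sobolev norm at every covariance visited. We will see that for tanh or ReLU networks this hypothesis fails as soon as one neuron has norm greater than one.

**Contributions.** First, we identify the limit without that hypothesis. It is the projected flow

$$\dot W=-\nabla R(W)-W\Lambda,\qquad Q\in K,\qquad \Lambda\in\mathcal N_K(Q),\tag{1.1}$$

where $K$ is a closed set of Gram matrices and $\mathcal N_K$ is its normal cone (Theorem 2.4). Second, we compute $K$ for the usual activations, give a Fourier formula for the region of convergence of any positive-definite link, and decide exactly when there is no constraint (Section 3). Third, we show that the constraint changes what is learned, and find the sharp rate for tanh networks (Section 4). Finally, we remove the constraint by a universal filter (Theorem 5.1).

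The issue does not arise in the analysis of Bietti, Bruna, and Pillaud-Vivien [3], where $Q=I_p$, or when the link is re-expanded at the current variance, as in [8]. Young, Montúfar, and Sonthalia [13] truncate at the initial variance and follow the effect of a variance change, for one gradient step and a fixed degree. The static phenomenon has classical antecedents. Pollard [10] and Muckenhoupt [7] showed that mean convergence of Hermite series is very sensitive to the exponent and the weight. Hille [5] and Janssen and van Eijndhoven [6] related coefficient decay to analyticity and to Fourier decay.

Our passage to the limit follows the general pattern for convex energies [2] and for $\Gamma$-convergent energies [11]. The risks $R_L$ are not convex in $W$, and the required structure comes instead from convexity in the precision matrix $Q^{-1}$. To our knowledge, neither the limit (1.1) nor the constraints in it have been identified before.

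## 2 Limit Dynamics

Let $\mathcal P$ be the cone of positive-definite $p\times p$ matrices. Write $\gamma_Q$ for the density of $N(0,Q)$ and $\|u\|_Q$ for the norm of $L^2(\gamma_Q)$. Matrix norms and inner products are Frobenius unless marked otherwise. Comparing densities gives

$$\|u\|_Q^2\le(\det Q'/\det Q)^{1/2}\,\|u\|_{Q'}^2\qquad\text{if }Q\preceq Q'.\tag{2.1}$$

Nothing in this section uses Hermite structure.

**Assumption 2.1 (Approximation at the reference covariance).** *The links $\sigma,g$ are measurable and of polynomial growth, and $\sigma_L,g_L$ are polynomials with $\|\sigma_L-\sigma\|_I+\|g_L-g\|_I\to0$.*

The risk $R$ is then smooth on the regular set $\Omega=\{W:G\succ0\}$. The truncated flows exist for all time because $\int\|\dot W_L\|^2\,dt\le R_L(W_0)$. Put $N_L(Q)=\|\sigma_L\|_Q^2$ and, for $J=Q^{-1}$,

$$\psi_L(J)=(\det Q)^{1/2}N_L(Q)=(2\pi)^{-p/2}\int\sigma_L(h)^2e^{-h^\top Jh/2}\,dh .$$

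This function is convex in $J$. Define $N$ and $\psi$ in the same way from $\sigma$.

Let $K$ be a relatively closed subset of $\mathcal P$ that contains $I$, is downward closed for $\preceq$, and has $K^{-1}=\{Q^{-1}:Q\in K\}$ convex. We say that $(\sigma_L)$ has *domain* $K$ if

$$\|\sigma_L-\sigma\|_Q\to0\quad(Q\in\operatorname{int}K),\qquad \|\sigma_L\|_Q\to\infty\quad(Q\in\mathcal P\setminus K).$$

Both limits are locally uniform by (2.1). We call the boundary of $K$ in $\mathcal P$ the *wall*.

**Lemma 2.2 (Existence of domains).** *Under Assumption 2.1, if $\sup_L\|\sigma_L\|_{Q'}<\infty$ and $Q\prec Q'$, then $\|\sigma_L-\sigma\|_Q\to0$. Every subsequence of $(\sigma_L)$ has a further subsequence that has a domain.*

*Proof.* The first claim holds because $\sigma_L\to\sigma$ in $L^2_{\rm loc}$ and $\gamma_Q/\gamma_{Q'}\to0$ at infinity.

For the second, extract a subsequence along which $N_L(Q)$ has a limit in $[0,\infty]$ for every rational $Q$. The set $B=\{Q:\sup_LN_L(Q)<\infty\}$ contains $I$ and is downward closed, and $B^{-1}$ is convex. Its closure $K$ in $\mathcal P$ inherits these properties. An interior point of $K$ lies strictly below a point of $B$, so the first claim applies there. A point outside $K$ lies above a rational point outside $K$. At that rational point $N_L\to\infty$, and (2.1) finishes the proof. □

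For $Q\in K$ define

$$\mathcal N_K(Q)=\{\Lambda=\Lambda^\top:\ \langle Q\Lambda Q,\,Q^{-1}-Q'^{-1}\rangle\le0\ \text{ for all }Q'\in K\}.$$

This cone is $\{0\}$ in the interior of $K$. Taking $Q'^{-1}=Q^{-1}+vv^\top$ shows that its elements are positive semidefinite. The identity

$$Q(Q^{-1}-Q'^{-1})Q=(Q'-Q)-(Q'-Q)Q'^{-1}(Q'-Q)\tag{2.2}$$

shows that it is the usual normal cone when $K$ is convex.

The next lemma explains why the student–teacher correlation does not feel the wall.

**Lemma 2.3 (Cross terms).** *Let $G_0\succ0$ be the covariance of a centered Gaussian pair $(h,y)$, and suppose $G_0\prec2\operatorname{diag}(\Sigma_1,\Sigma_2)$. Then, for $G$ near $G_0$ and all $u,v$,*

$$|\mathbb E_G[u(h)v(y)]|+\|\nabla_G\mathbb E_G[u(h)v(y)]\|\le C\|u\|_{\Sigma_1}\|v\|_{\Sigma_2}.$$

*There is $\varepsilon=\varepsilon(G_0)>0$ such that the hypothesis holds whenever $\Sigma_1,\Sigma_2$ dominate $1-\varepsilon$ times the diagonal blocks of $G_0$.*

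*Proof.* Near $G_0$ the matrix $G^{-1}-\frac12\operatorname{diag}(\Sigma_1,\Sigma_2)^{-1}$ is uniformly positive definite. Hence

$$\gamma_G+\|\nabla_G\gamma_G\|\le C\,\gamma_{\Sigma_1}(h)^{1/2}\gamma_{\Sigma_2}(y)^{1/2}e^{-c(\|h\|^2+\|y\|^2)} .$$

Apply Cauchy–Schwarz in each variable. For the last claim, twice the block diagonal of $G_0$, minus $G_0$, is the covariance of $(h,-y)$ and so is positive definite. □

**Theorem 2.4 (Truncated flows converge to a projected flow).** *Let Assumption 2.1 hold, let $(\sigma_L)$ have domain $K$, and let $W_0\in\Omega$ and $Q_0=W_0^\top W_0$.*

*(i) Suppose $\sup_L\|\sigma_L\|_{Q_0}<\infty$, as is the case if $Q_0\in\operatorname{int}K$ or $Q_0\preceq I$. Then (1.1), imposed for almost every $t$, has a unique maximal locally absolutely continuous solution $W^K:[0,T_*)\to\Omega$ starting at $W_0$, and*

$$\sup_{0\le t\le T}\|W_L(t)-W^K(t)\|\longrightarrow0\qquad\text{for every }T<T_* .$$

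*If $T_*<\infty$, then $\lambda_{\min}(G(t))\to0$ as $t\uparrow T_*$.*

*(ii) If $Q_0\notin K$, the exit time of $W_L$ from some fixed neighborhood of $W_0$ tends to zero.*

*Proof.* Put $X_L(W)=\mathbb E[\sigma_L(h)g_L(y)]$ and $S_L(Q)=\mathbb E_Q[\sigma_L(h)^2hh^\top]$, and define $X,S$ likewise from $\sigma,g$. Differentiating the risk and the Gaussian density gives

$$\dot W_L=\nabla X_L(W_L)-W_L\nabla N_L(Q_L),\qquad S_L(Q)=2Q\,\nabla N_L(Q)\,Q+N_L(Q)\,Q.\tag{2.3}$$

*Compactness.* In case (i), $R_L(W_0)$ is bounded. Therefore $\dot W_L$ is bounded in $L^2(0,\infty)$, and $N_L(Q_L(t))$ is bounded uniformly in $L$ and $t$. Along a subsequence, $W_L\to W$ locally uniformly on $[0,\infty)$ and $\dot W_L\rightharpoonup\dot W$. Fix $T$ smaller than the exit time of $W$ from $\Omega$. Since $N_L\to\infty$ locally uniformly outside $K$, we have $Q(t)\in K$ on $[0,T]$.

At each $W(t)$ apply Lemma 2.3 with $\Sigma_1=(1-\varepsilon)Q(t)\in\operatorname{int}K$ and $\Sigma_2=I$. By compactness of the path, $\nabla X_L(W_L(t))\to\nabla X(W(t))$ uniformly on $[0,T]$. The left inverses $Q_L^{-1}W_L^\top$ also converge uniformly. Thus (2.3) shows that $\nabla N_L(Q_L)$ converges weakly in $L^2(0,T)$. Write its limit as $\nabla N(Q)+\Lambda$. Then $\dot W=-\nabla R(W)-W\Lambda$.

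*Identification of $\Lambda$.* By (2.3), $S_L(Q_L)$ is bounded in $L^2(0,T)$. The region $\|h\|>r$ contributes at most $r^{-2}\operatorname{Tr}S_L(Q_L)$ to $N_L(Q_L)$, and the contribution of $\|h\|\le r$ converges uniformly in $t$. Hence $N_L(Q_L)\to N(Q)$ strongly in $L^2(0,T)$, and

$$S_L(Q_L)\rightharpoonup S(Q)+2Q\Lambda Q .$$

For fixed $J'\in(\operatorname{int}K)^{-1}$ and $J_L=Q_L^{-1}$, convexity gives

$$\psi_L(J')\ge\psi_L(J_L)-\tfrac12(\det Q_L)^{1/2}\langle S_L(Q_L),J'-J_L\rangle .$$

Weak limits preserve inequalities. So, for almost every $t$,

$$\psi(J')\ge\psi(J)+\langle\nabla\psi(J),J'-J\rangle-(\det Q)^{1/2}\langle Q\Lambda Q,J'-J\rangle .$$

By countable density and continuity of $\psi$, this holds for all $J'\in K^{-1}$ outside a single null set of times. Replace $J'$ by $J+s(J'-J)$, divide by $s$, and let $s\downarrow0$. The result is $\langle Q\Lambda Q,J-J'\rangle\le0$, that is, $\Lambda\in\mathcal N_K(Q)$.

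*Uniqueness.* Let $W,W'$ lie in a compact subset of $\Omega$, with $Q,Q'\in K$ and $\Lambda\in\mathcal N_K(Q)$. Identity (2.2) gives

$$\langle W\Lambda,W'-W\rangle\le C\|\Lambda\|\,\|W'-W\|^2,\tag{2.4}$$

which is the prox-regularity inequality of [9]. Two solutions therefore satisfy

$$\tfrac{d}{dt}\|W-W'\|^2\le C(1+\|\Lambda\|+\|\Lambda'\|)\|W-W'\|^2 .$$

The multipliers are locally integrable by (1.1), so Gronwall's inequality gives $W=W'$. Every subsequential limit is continuous on $[0,\infty)$ and solves (1.1) until it leaves $\Omega$. It is therefore the maximal solution, which proves (i).

*Initial data outside $K$.* Choose a small compact neighborhood of $W_0$ on which $N_L\to\infty$ uniformly. Since $\sigma_L$ is bounded in $L^2_{\rm loc}$, on this neighborhood

$$\langle Q,\nabla N_L(Q)\rangle=\tfrac12\mathbb E_Q[\sigma_L^2\,(h^\top Q^{-1}h-p)]\ge N_L(Q)-C .$$

Lemma 2.3 with $\Sigma_1=(1-\varepsilon)Q_0$, together with (2.1), gives $\|\nabla X_L\|\le CN_L^{1/2}$ there. Thus $\frac12\frac d{dt}\|W_L\|^2\le-N_L+CN_L^{1/2}+C$, which tends to $-\infty$ uniformly on the neighborhood. This proves (ii). □

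For smooth links the convergence is global in time.

**Proposition 2.5 (No loss of rank).** *Along $W^K$ one has $\frac d{dt}R=-\|\dot W\|^2$. If $K$ is convex and $\sigma\in C^2$ has first and second derivatives of polynomial growth, then $T_*=\infty$.*

*Proof.* Taking $W'=W(t\pm s)$ in (2.4) gives $\langle W\Lambda,\dot W\rangle=0$ almost everywhere. This yields the energy identity and $\|W\Lambda\|\le\|\nabla R\|$. In particular, $W$ is bounded on bounded time intervals. If $K$ is convex, then $\langle\Lambda,I-Q\rangle\le0$, so $\operatorname{Tr}\Lambda\le\langle W\Lambda,W\rangle$ is bounded as well.

Let $V=(I-\Theta\Theta^\top)W$, so that $\det G=\det V^\top V$. Gaussian integration by parts in the directions orthogonal to $\Theta$ gives

$$\dot V=-V(\mathbb EA+\Lambda),\qquad A=\nabla\sigma\nabla\sigma^\top+(\sigma-g)\nabla^2\sigma .$$

Hence $\frac d{dt}\log\det G=-2\operatorname{Tr}(\mathbb EA+\Lambda)$ is bounded on bounded time intervals. □

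## 3 Location of the Wall

In Sections 3 and 4 we take $\sigma_L=P_L\sigma=\sum_{n\le L}H_n$ and $g_L=P_Lg$, where $H_n$ is the Hermite component of $\sigma$ of degree $n$. Let $\mathrm{he}_n$ denote the orthonormal Hermite polynomials. Integrating Mehler's formula on the diagonal gives

$$\sum_n\rho^n\|\mathrm{he}_n\|_q^2=\big[(1-\rho)(1-(2q-1)\rho)\big]^{-1/2}.$$

Thus $\|\mathrm{he}_n\|_q^2\le(2q-1)^n$ for $q\ge1$. Moreover, the degree-$n$ component of $z\mapsto H_n(\sqrt q\,z)$ is $q^{n/2}H_n$. With Cauchy–Schwarz over multi-indices, these two facts give

$$q^{n/2}\|H_n\|_I\le\|H_n\|_{qI}\le(n+1)^{(p-1)/2}(2q-1)^{n/2}\|H_n\|_I\qquad(q\ge1).\tag{3.1}$$

**Theorem 3.1 (Criterion for consistency).** *The truncated flows converge to the true flow from every $W_0\in\Omega$, locally uniformly until it leaves $\Omega$, if and only if $\|H_n\|_I^{1/n}\to0$.*

*Proof.* If the condition holds, (3.1) and (2.1) show that the domain is $\mathcal P$. Theorem 2.4(i) then applies with $\Lambda=0$. If it fails, (3.1) makes $\|H_n\|_{qI}$ unbounded for some $q$, so $\|\sigma_L\|_{qI}\to\infty$ along a subsequence. A further subsequence has a domain, which cannot contain $2qI$. Apply Theorem 2.4(ii) with $Q_0=2qI$. □

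The condition forces $\sigma$ to agree almost everywhere with an entire function. As we will see, it excludes even the entire functions erf and GELU.

To locate the wall we need a lower bound on every partial sum, so we must rule out cancellation between degrees. We do this using the constant sign of the Taylor remainders of the cosine. Write $c_\xi(h)=\cos(\xi^\top h)$, so that

$$c_\xi(h)=e^{-\|\xi\|^2/2}\sum_{n\text{ even}}(-1)^{n/2}\frac{\|\xi\|^n}{\sqrt{n!}}\,\mathrm{he}_n\!\big(\xi^\top h/\|\xi\|\big).\tag{3.2}$$

**Lemma 3.2 (Lower bound from one frequency).** *Let $\mu$ be a positive tempered measure on $\mathbb R^p$, and let $\tau_L=\int P_Lc_\xi\,\mu(d\xi)$. Let $Q$ range over a compact subset of $\mathcal P$, and $\|\xi_0\|^2/L$ over a compact subset of $(0,\infty)$. There is $C$ such that, for large $L$ and whenever $\xi_0^\top(Q-I)\xi_0\ge1$,*

$$\|\tau_L\|_Q+L^C\ \ge\ L^{-C}\,\mu\big(B(\xi_0,1/L)\big)\,e^{-\|\xi_0\|^2/2}\left(\frac{e\,\xi_0^\top(2Q-I)\xi_0}{L}\right)^{L/2}.\tag{3.3}$$

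*Proof.* Let $\mathcal O=\{\xi:\xi^\top Q\xi>\|\xi\|^2\}$. For $\xi\notin\mathcal O$, the one-dimensional case of (2.1) and (3.2) give

$$\|P_Lc_\xi\|_Q\le C\|P_Lc_\xi\|_I\le C\min\{1,\,2^{L/2}e^{-\|\xi\|^2/4}\}.$$

These frequencies therefore contribute a function of norm at most $L^C$ to $\tau_L$.

For $\eta\in\mathbb R^p$, the functional $\ell(u)=\mathbb E_Qu(h+\eta)$ has norm $e^{\eta^\top Q^{-1}\eta/2}$ on $L^2(\gamma_Q)$. For $\xi\in\mathcal O$ put $s_\xi=(\xi^\top(Q-I)\xi)^{1/2}$. With $Z\sim N(0,1)$,

$$\ell\big(e^{i\lambda\xi^\top h+\lambda^2\|\xi\|^2/2}\big)=\mathbb E\,e^{i\lambda(\xi^\top\eta+s_\xi Z)} .$$

Comparing powers of $\lambda$ gives

$$\ell(c_\xi-P_Lc_\xi)=e^{-\|\xi\|^2/2}\,\mathbb E\,\rho_L(\xi^\top\eta+s_\xi Z),$$

where $\rho_L$ is the cosine minus its Taylor polynomial of degree $L$. If $\nu$ is the least even integer greater than $L$, then

$$(-1)^{\nu/2}\rho_L(t)=\int_0^{|t|}\frac{(|t|-s)^{\nu-3}}{(\nu-3)!}(1-\cos s)\,ds\ \ge\ c\,\frac{(|t|-1)_+^{\nu-3}}{(\nu-3)!}.\tag{3.4}$$

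In particular $\rho_L$ has constant sign. Since $|\ell(c_\xi)|\le e^{-\xi^\top Q\xi/2}$ is $\mu$-integrable, we obtain

$$\int_{\mathcal O}e^{-\|\xi\|^2/2}\,\mathbb E|\rho_L(\xi^\top\eta+s_\xi Z)|\,\mu(d\xi)\le e^{\eta^\top Q^{-1}\eta/2}\big(\|\tau_L\|_Q+L^C\big).\tag{3.5}$$

Put $a=(\xi_0^\top(2Q-I)\xi_0)^{1/2}\asymp\sqrt L$, and choose $\eta=\sqrt L\,Q\xi_0/a$ and $z_0=\sqrt L\,s_{\xi_0}/a$. Then

$$\eta^\top Q^{-1}\eta+z_0^2=L,\qquad \xi_0^\top\eta+s_{\xi_0}z_0=a\sqrt L\asymp L .$$

Because $s_{\xi_0}\ge1$, the ball $B(\xi_0,1/L)$ lies in $\mathcal O$, and on it $|s_\xi-s_{\xi_0}|\le CL^{-1/2}$. For $\xi$ in this ball and $Z\ge z_0$, the argument of $\rho_L$ is therefore at least $a\sqrt L-C$. By (3.4) and Stirling's formula, $|\rho_L|\ge L^{-C}(ea/\sqrt L)^L$ there. Finally, $e^{-\|\xi\|^2/2}\ge ce^{-\|\xi_0\|^2/2}$ on the ball, and $\mathbb P(Z\ge z_0)\ge cL^{-1/2}e^{-z_0^2/2}$. Substitution in (3.5) gives (3.3). □

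**Theorem 3.3 (Fourier formula).** *Let $\sigma=\int c_\xi\,\mu(d\xi)$, with $\mu$ a finite positive measure. The sets*

$$\{Q\in\mathcal P:\|\sigma_L-\sigma\|_Q\to0\}\qquad\text{and}\qquad\Big\{Q\in\mathcal P:\int e^{\xi^\top(Q-I)\xi}\mu(d\xi)<\infty\Big\}$$

*have the same interior.*

*Proof.* It suffices to show that if $Q$ belongs to either set, then every $Q'\prec Q$ belongs to the other. Cauchy–Schwarz gives $\sum_nt^{n/2}/\sqrt{n!}\le C(1+t)e^{t/2}$. Together with (3.2), (3.1) and (2.1), this yields

$$\sup_L\|P_Lc_\xi\|_{Q'}\le C(1+\|\xi\|^2)\max\{1,e^{\xi^\top(Q'-I)\xi}\}.$$

If $Q$ is in the second set, the right side is $\mu$-integrable for every $Q'\prec Q$. Lemma 2.2 then gives convergence at every such $Q'$.

If $Q$ is in the first set, apply (3.3) with $L=\lfloor\xi_0^\top(2Q-I)\xi_0\rfloor$. For large $\|\xi_0\|$ it gives

$$\mu\big(B(\xi_0,c\|\xi_0\|^{-2})\big)\le\|\xi_0\|^Ce^{-\xi_0^\top(Q-I)\xi_0}.$$

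When $\xi_0^\top(Q-I)\xi_0<1$, the same bound holds because $\mu$ is finite. Each shell $n\le\|\xi\|<n+1$ is covered by polynomially many such balls. Summing over shells proves integrability for $Q'\prec Q$. □

The usual activations have a positive spectral measure after differentiation. Say that $\varphi:\mathbb R\to\mathbb R$, of polynomial growth, has *type* $b\in[0,\infty)$ if for some $m\ge1$, in the sense of distributions,

$$\pm\varphi^{(m)}=\int c_\xi\,f(\xi)\,d\xi,\qquad 0\le f\le C(1+|\xi|)^C,\qquad \lim_{|\xi|\to\infty}\frac{-\log f(\xi)}{\xi^2}=b .$$

Standard Fourier transforms give the following table.

| Activation | $m$ | $f(\xi)$, up to a constant | $1+b$ |
|---|---|---|---|
| ReLU | 2 | $1$ | $1$ |
| tanh | 1 | $\xi/\sinh(\pi\xi/2)$ | $1$ |
| sigmoid; softplus | 1; 2 | $\xi/\sinh(\pi\xi)$ | $1$ |
| SiLU | 2 | $\xi^2\cosh(\pi\xi)/\sinh^2(\pi\xi)$ | $1$ |
| erf | 1 | $e^{-\xi^2/4}$ | $5/4$ |
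| GELU | 2 | $(1+\xi^2)e^{-\xi^2/2}$ | $3/2$ |

**Theorem 3.4 (Walls of networks and product links).** *Let $\varphi$ have type $b$. The whole sequence $(P_L\sigma)$ has domain*

$$K=\{Q:\ Q_{jj}\le1+b\ \text{ for all }j\}\qquad\text{if }\ \sigma(h)=\sum_{j=1}^pa_j\varphi(h_j)\ \text{ with all }a_j\ne0,$$

$$K=\{Q:\ Q\preceq(1+b)I\}\qquad\text{if }\ \sigma(h)=\prod_{j=1}^p\varphi(h_j).$$

*Adding a polynomial to $\sigma$ does not change $K$.*

*Proof.* Both sets have the structure required of a domain, because $J\mapsto\omega^\top J^{-1}\omega$ is convex. A polynomial is fixed by $P_L$ for large $L$, which gives the last claim.

*Inside $K$.* For $b=0$ use (2.1), one neuron at a time in the first case. For every $b$, the Hermite coefficients $\varphi_n$ of $\varphi$ satisfy, by (3.2),

$$\sqrt{\frac{(n+m)!}{n!}}\;|\varphi_{n+m}|\le\int\frac{|\xi|^ne^{-\xi^2/2}}{\sqrt{n!}}\,f(\xi)\,d\xi .\tag{3.6}$$

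If $0<b'<b$, the bound $\mathbb E|Z|^n\le\sqrt{n!}$ gives $|\varphi_n|\le C(1+2b')^{-n/2}$. By (3.1), the series of $\varphi$ converges at every variance $q<1+b$, and the series of the product converges at $qI$.

*Outside $K$.* Let $D$ be a homogeneous constant-coefficient differential operator of order $r$. Then

$$DP_{L+r}\sigma=P_LD\sigma,\qquad \|Du\|_Q\le CL^{r/2}\|u\|_Q\quad\text{if }\deg u\le L+r.\tag{3.7}$$

The inequality follows by expanding $u$ in the Hermite basis of $\gamma_Q$.

For the network, suppose $v=Q_{jj}>1+b$. Take $D=\partial_j^m$, and work in the single variable $h_j$ with $\omega=1$. For the product, take $D=\prod_j\partial_j^m$ and a unit vector $\omega$ with no zero coordinate such that $v=\omega^\top Q\omega>1+b$. In both cases $P_LD\sigma$ is a nonzero multiple of a function $\tau_L$ as in Lemma 3.2. At $\xi_0=\omega\sqrt{L/(1+2b)}$ its measure satisfies $\mu(B(\xi_0,1/L))=e^{-b\|\xi_0\|^2+o(L)}$. Equations (3.3) and (3.7) now give

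$$\liminf_{L\to\infty}\|\sigma_L\|_Q^{2/L}\ge\frac{2v-1}{1+2b}>1 .\qquad\square$$

For a network, (1.1) therefore reads

$$\dot w_j=-\nabla_{w_j}R-\mathbf 1_{\{\|w_j\|^2=1+b\}}\frac{(-w_j^\top\nabla_{w_j}R)_+}{1+b}\,w_j .\tag{3.8}$$

A neuron that is pushed against the wall performs spherical gradient flow. For a product of tanh units the constraint is $\|W\|_{\rm op}\le1$, and on any time interval where $Q=I$ the limit is the Stiefel gradient flow. In all these cases, Assumption 3.1 of [1] fails on every set of Gram matrices that contains a state with $Q\notin K$.

**Remark 3.5 (Subsequences are needed in general).** Let $t_j=j!$ and $\sigma(h)=\sum_je^{-t_j}\cos(t_jh)$, a bounded real-analytic link. Along $L=t_j^2$, (3.3) with $\xi_0=t_j$ shows that the domain is $(0,1]$. Along $L=t_jt_{j+1}$ the domain is $(0,\infty)$. Indeed, fix $q\ge1$ and put $\kappa=2q-1$. For large $j$, (3.2) gives

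$$\|c_{t_i}-P_Lc_{t_i}\|_q\le\sum_{n>L}\Big(\frac{e\kappa}{j+1}\Big)^{n/2}\le1\quad(i\le j),$$

$$\|P_Lc_{t_i}\|_q\le(L+1)(2\kappa)^{L/2}e^{-t_i^2/4}\le1\quad(i>j).$$

So a single link can have both the constrained flow and the true flow as limits.

## 4 Effect on Learning and the Sharp Rate

We give two single-index consequences, writing $\theta$ for the teacher direction. The first concerns a well-specified model.

**Proposition 4.1 (Long-time and large-degree limits do not commute).** *Let $\sigma=\varphi$ be tanh, sigmoid, softplus or erf. Let $r=\sqrt{1+b}$ and $g(y)=\varphi(\lambda y)$ with $\lambda>r$. If $w_0\in\Omega$ and $\|w_0\|<r$, the true flow converges to $\lambda\theta$, whereas*

$$\lim_{t\to\infty}\lim_{L\to\infty}w_L(t)=r\theta .$$

*Thus passing to the limit in the link and then training gives a different endpoint from training and then passing to the limit.*

*Proof.* As in [12], $\varphi'>0$ gives, for $w\ne\lambda\theta$,

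$$\langle\nabla R(w),w-\lambda\theta\rangle=\mathbb E[(\varphi(h)-\varphi(\lambda y))\varphi'(h)(h-\lambda y)]>0 .$$

So $\|w-\lambda\theta\|$ is a strict Lyapunov function for the true flow.

Integration by parts gives $\nabla R=w\,\mathbb EA-\theta\,\mathbb E[\varphi'(h)g'(y)]$, and the last expectation is positive. A stationary point of (3.8) in the ball of radius $r$ is therefore of the form $s\theta$. The displayed inequality gives $\theta^\top\nabla R(s\theta)<0$, which forces $s=r$. Thus $r\theta$ is the only stationary point, and hence the only minimizer of $R$ on the ball. Proposition 2.5 gives times $t_n\to\infty$ with $\dot w^K(t_n)\to0$, and every limit point along these times is stationary. Hence $R(w^K(t))$ decreases to $R(r\theta)$, and $w^K(t)\to r\theta$. □

The wall can also prevent the direction from being learned.

**Example 4.2 (Truncation freezes feature learning).** Put $\chi(q)=\mathbb E\operatorname{sech}^2(\sqrt qZ)$, so that $\chi'(1)<0$. Take

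$$\sigma(h)=h^2+\tanh h-\chi(1)h,\qquad g(y)=y+\beta,\qquad 2\beta>N'(1)+2|\chi'(1)| .$$

With $q=\|w\|^2$ and $M=w^\top\theta$,

$$\nabla R=\big(N'(q)-2\beta-2\chi'(q)M\big)w-\big(\chi(q)-\chi(1)\big)\theta .$$

The domain is $(0,1]$, and every unit vector is stationary for (3.8). Hence $w_L(t)\to w_0$ for every $t$ and every unit $w_0\ne\pm\theta$.

The true flow from $(q,M)=(1,0)$ has $\dot q(0)>0$ and $\ddot M(0)=\chi'(1)\dot q(0)\ne0$, so $M(t_0)\ne0$ for some $t_0$. The equations for $(q,M)$ do not involve $d$. From a uniformly random unit vector, the true flow therefore has overlap of order one at time $t_0$, with probability tending to one as $d\to\infty$. The limit of the truncated flows keeps its initial overlap, of order $d^{-1/2}$, forever.

At finite degree the wall is displaced outward. For tanh we compute the displacement.

**Theorem 4.3 (Sharp rate for tanh networks).** *Let $\sigma(h)=\sum_ja_j\tanh h_j$ with all $a_j\ne0$. Suppose $\|g-g_L\|_I=O(L^{-1/2})$, as holds for Lipschitz $g$. Let $W_0\in\Omega$ have columns of norm at most one. For every $T<\infty$,*

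$$\sup_{t\le T}\|W_L(t)-W^K(t)\|=O(L^{-1/2}).$$

*If the Gram matrix of the true flow leaves $K$ before time $T$, this order is exact, and*

$$\max_{t\le T}\max_j\|w_{L,j}(t)\|^2=1+\frac{\pi/2+o(1)}{\sqrt L}.\tag{4.1}$$

*Proof.* Put $\varphi=\tanh$, $e_L=P_L\varphi-\varphi$, $D_L(q)=\|e_L\|_q^2$ and $q_\kappa=1+\kappa/\sqrt L$. We first prove three estimates, uniformly for $q\in[q_{\min},3/2]$ with any fixed $q_{\min}>0$:

(a) $D_L(q)\to\infty$ for $q\ge q_\kappa$, if $\kappa>\pi/2$;

(b) $|D_L'(q)|\le C/L$ for $q\le q_\kappa$, if $0<\kappa<\pi/2$;

(c) $D_L'(q)\ge-C/L$ for all $q$.

Apply (3.3) to $\varphi'$, with degree $L-1$ and $\xi_0=\sqrt{L-1}$. With (3.7) this gives

$$\|P_L\varphi\|_{q_\kappa}+L^C\ge L^{-C}e^{(\kappa-\pi/2)\sqrt L},$$

and (a) follows from (2.1).

Next, insert $|\xi|^ne^{-\xi^2/2}/\sqrt{n!}\le e^{-(|\xi|-\sqrt n)^2/2}$ in (3.6). This gives $|\varphi_n|\le Ce^{-\pi\sqrt n/2}$, in agreement with [5]. Consequently $D_L(1)\le Ce^{-c\sqrt L}$. For $\kappa<\kappa_1<\kappa_2<\pi/2$, (3.1) also gives

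$$\|P_L\varphi\|_{q_{\kappa_2}}\le C\sum_ne^{-(\pi/2-\kappa_2)\sqrt n}<\infty .$$

Hölder's inequality between the variances $1$ and $q_{\kappa_2}$ yields $D_L(q_{\kappa_1})\le Ce^{-c'\sqrt L}$. Now

$$D_L'(q)=\frac{\mathbb E_q[e_L(h)^2(h^2-q)]}{2q^2}.$$

For $q\le q_\kappa$ we have $(1+h^2)\gamma_q\le C\sqrt L\,\gamma_{q_{\kappa_1}}$, which proves (b). The integrand is negative only for $h^2<q$, and this region contributes at most $CD_L(1)$ in absolute value. This proves (c).

We turn to the dynamics. Expanding the square gives

$$R_L=R+\tfrac12\sum_ja_j^2D_L(\|w_j\|^2)+E_L .$$

Up to a bounded constant, $E_L$ is a linear combination of two kinds of terms. The first kind is $\mathbb E[u(h_i)v(h_j)]$ with $i\ne j$, or $\mathbb E[u(h_i)v(y)]$, where $\|u\|_I\|v\|_I=O(L^{-1/2})$. Lemma 2.3 applies to these with identity matrices $\Sigma_1,\Sigma_2$. The second kind is $\mathbb E[(e_L\varphi)(h_i)]$, to which Cauchy–Schwarz applies for $\|w_i\|^2\le3/2$.

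Thus $E_L$ is bounded and $\nabla E_L=O(L^{-1/2})$ on a neighborhood of the compact path $W^K([0,T])$. By Theorem 2.4 and Proposition 2.5, this neighborhood contains $W_L([0,T])$ for large $L$. Since $R_L(W_L)$ is bounded, (a) gives the upper bound in (4.1).

Fix $\kappa\in(0,\pi/2)$. By (b) and (c),

$$\dot w_{L,j}=-\nabla_{w_j}R(W_L)-\lambda_{L,j}w_{L,j}+O(L^{-1/2}),\tag{4.2}$$

where $\lambda_{L,j}\ge0$ vanishes unless $\|w_{L,j}\|^2>q_\kappa$. Suppose the maximum in (4.1) were at most $q_\kappa$ along a subsequence. Then $W^K$ would solve the unconstrained equation on $[0,T]$, contrary to the hypothesis of (4.1). This proves the lower bound.

For the rate we use Skorokhod's reflection formula. Fix $j$ and write $w_{L,j}=r_Lu_L$ with $\|u_L\|=1$. The multiplier does not appear in the equation for $u_L$. The radius satisfies $r_L=Y_L-U_L$, where

$$Y_L(t)=r_L(0)-\int_0^tu_L^\top\nabla_{w_j}R(W_L)\,ds+O(L^{-1/2}),$$

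and $U_L$ starts at zero, is nondecreasing, and increases only when $r_L\ge1$. Since $r_L\le1+CL^{-1/2}$,

$$\sup_{s\le t}(Y_L(s)-1)_+-CL^{-1/2}\le U_L(t)\le\sup_{s\le t}(Y_L(s)-1)_+ .$$

The left inequality uses monotonicity of $U_L$. The right one follows by evaluating $U_L$ at the last time before $t$ when $r_L\ge1$; if there is none, $U_L(t)=0$. The same relations hold for $W^K$ with no error terms. Hence $\delta(t)=\sup_{s\le t}\|W_L(s)-W^K(s)\|$ satisfies $\delta(t)\le CL^{-1/2}+C\int_0^t\delta$, and Gronwall's inequality completes the proof. □

At $L=14$, the degree quoted in Figure 1 of [1], the leading displacement $\pi/(2\sqrt L)$ is about $0.42$. Formula (4.1) is only asymptotic, but it suggests that low-degree experiments can easily miss the wall.

## 5 A Consistent Filter

The wall is caused by the sharp cutoff. The first $L$ Hermite components contain enough information to avoid it, and Mittag-Leffler's classical summation method [4] extracts this information.

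**Theorem 5.1 (Unconditional consistency).** *Let $\sigma,g$ be measurable and of polynomial growth. For $L\ge2$ put*

$$\widetilde\sigma_L=\sum_{n\le L}\frac{H_n}{\Gamma(1+n/\sqrt{\log L})}.$$

*Then $\|\widetilde\sigma_L-\sigma\|_Q\to0$ for every $Q\in\mathcal P$. From every $W_0\in\Omega$, the flows with links $(\widetilde\sigma_L,P_Lg)$ converge to the true flow, locally uniformly until it leaves $\Omega$.*

*Proof.* The weights are bounded and tend to one for each $n$, so Assumption 2.1 holds. By Lemma 2.2 and Theorem 2.4, it suffices to bound $\|\widetilde\sigma_L\|_Q$ for each $Q$.

For $\Re s>0$, put $\rho=e^{-s}$ and $v=1-\rho^2$. Mehler's formula reads

$$T_s\sigma(h):=\sum_ne^{-sn}H_n(h)=(2\pi v)^{-p/2}\int\sigma(u)\,e^{-(u-\rho h)^\top(u-\rho h)/(2v)}\,du .$$

Suppose $|\Im s|\le\varepsilon\Re s$ with $\varepsilon\le1/2$, and put $v_0=1-|\rho|^2$. The inequality $\max(2t,t^2)\le e^{2t}-1$ for $t\ge0$ gives

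$$|v-v_0|\le\varepsilon v_0,\qquad(\Im\rho)^2\le\varepsilon^2v_0 .$$

The modulus of the exponential kernel is therefore at most $\exp(-c\|u-(\Re\rho)h\|^2/v_0+C\varepsilon^2\|h\|^2)$, with absolute constants $c,C$. Uniformly on this sector,

$$|T_s\sigma(h)|\le C_\sigma(1+\|h\|)^{C_\sigma}e^{C\varepsilon^2\|h\|^2}.$$

Given $Q$, fix $\varepsilon$ so small that the right side belongs to $L^2(\gamma_Q)$.

Let $\mathcal H$ be the Hankel contour that follows the negative real axis and the circle $|t|=e^{\pi/\varepsilon}$. For every $\delta>0$ and $t\in\mathcal H$, the point $\delta\log t$ lies in the sector. Hankel's formula for $1/\Gamma$ gives

$$\sum_{n\ge0}\frac{H_n}{\Gamma(1+\delta n)}=\frac1{2\pi i}\int_{\mathcal H}e^t\,T_{\delta\log t}\sigma\,\frac{dt}t .$$

This sum is thus bounded in $L^2(\gamma_Q)$, uniformly in $\delta$.

It remains to discard the terms $n>L$ when $\delta=(\log L)^{-1/2}$. By (3.1) and (2.1), $\|H_n\|_Q\le C_Q^{\,n+1}$. For $n>L$ we have $\Gamma(1+\delta n)\ge[(\delta L/e)^\delta]^n$, and $(\delta L/e)^\delta\to\infty$. The discarded tail therefore tends to zero. □

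## 6 Scope and Open Problems

Lemma 2.2 and Theorems 2.4, 3.1 and 5.1 hold for all measurable links of polynomial growth. The explicit regions in Theorems 3.3 and 3.4 require a sign condition on the Fourier transform of the link or of a derivative. All results concern the population risk. Convergence of trajectories is uniform on compact time intervals within $\Omega$, and Proposition 2.5 removes the restriction to $\Omega$ for smooth links with convex domains. No statement relies on numerical evidence.

Three questions remain. First, for $Q_0\notin K$ we prove that the trajectory leaves a neighborhood of $W_0$ instantly, but we do not identify where it lands. Second, the wall is generated by rare large preactivations, so an empirical risk should detect it only when the sample size is large relative to $L$; the crossover scale is open. Third, for a link with a wall, it is not known whether the Hessian outliers of [1], computed with $\sigma_L$, have a limit as $L\to\infty$.
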